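\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Global Convergence of the Exact EM Algorithm\\ for Laplacian and Log-Concave Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expectation-Maximization (EM) algorithm is the standard tool for maximizing the likelihood of a mixture model. For equally weighted mixtures of two Laplacian or log-concave densities, however, the existing global convergence theorems concern a substitute for EM, in which the maximization step is replaced by a weighted mean. We analyze EM itself at the population level. In one dimension, we prove that it converges geometrically to the ground truth from every nonzero initialization, for every positive symmetric log-concave density whose EM objective is finite. The same proof covers maximization steps with general convex losses, including the weighted mean. For Laplacian components with means $\pm\mu$, the asymptotic contraction factor is $1-\tanh\mu\approx1-\mu$, while that of the weighted mean is about $1-\mu^2$ for small $\mu$. In every dimension, we then prove global geometric convergence for a class of spherical densities that ranges from the Laplacian to the Gaussian. In all these models the likelihood has no spurious local maxima. Finally, we show that some such assumptions are needed: with $d$ independent Laplacian coordinates, there can be $2^d-2$ or more spurious local maxima, and EM can be trapped away from the ground truth.
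\end{abstract}

\section{Introduction}

Finite mixtures describe data that come from several unlabeled groups, and they are usually fitted by maximum likelihood with the EM algorithm \cite{dlr}. The likelihood is not concave, so the classical theory promises only that limit points of EM are stationary \cite{wu}. To know whether EM finds the ground truth, one has to use the structure of the component density. Most of what is known concerns Gaussian components, for which the maximization step (M-step) is a weighted mean.

In the Gaussian case, \cite{bwy} proves geometric convergence from a good initialization. For two equally weighted components, \cite{xhm,dtz} prove global convergence, while \cite{jin} finds spurious local maxima with three. Recently, \cite{bb} proved global convergence for univariate Gaussian mixtures with free weights, and \cite{cd} studied scale mixtures of two exponential distributions. For non-Gaussian location mixtures, Barazandeh and Razaviyayn \cite{br} prove a global contraction for two equally weighted univariate Laplacians. Qian, Zhang and Chen \cite{qzc} extend global convergence to rotation-invariant log-concave densities, with a geometric rate in dimension one and asymptotically in higher dimensions. These last two papers are the closest to ours.

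Both of them keep the weighted mean as the update; \cite{qzc} names the resulting method \emph{Least Squares EM}. The actual M-step is a weighted median for Laplacian components, and in general it has no closed form. The fixed-point equation of Least Squares EM is not the likelihood equation. These theorems therefore do not decide whether EM converges, or whether the likelihood has spurious local maxima.

In this work we address both questions.
\begin{itemize}
\item For $d=1$, Theorem~\ref{thm:1d} gives a global contraction for symmetric log-concave densities and a general convex loss in the M-step. One choice of loss is exact EM. The quadratic loss recovers the univariate geometric convergence in \cite{br,qzc}.
\item For the model of \cite{br}, Theorem~\ref{thm:lap} shows that exact EM contracts by the factor $1-\tanh z$, where $z$ is the smaller of the initial and true parameters. The factors for the weighted mean are $(1+z)(1-\tanh z)$ in \cite{br} and $\sech z$ in \cite{qzc}. For small $z$, the iteration bound per digit of accuracy drops from order $z^{-2}$ to order $z^{-1}$.
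\item For $d\ge2$, Theorem~\ref{thm:d} gives global geometric convergence of exact EM for a class of spherical densities that includes $e^{-|x|^\alpha}$ for $1\le\alpha\le2$.
\item Propositions~\ref{prop:prod} and~\ref{prop:uni} show that symmetry and log-concavity alone do not suffice when $d\ge2$, and that symmetry and unimodality do not suffice when $d=1$.
\end{itemize}

Some of our tools are borrowed. Treating the true parameter as a variable and using self-consistency is the sensitivity method of \cite{dtz}, also used in \cite{br,qzc}. Reducing to a plane and following the angle to the ground truth appears in \cite{xhm,qzc}. We also use the monotone likelihood ratio of log-concave densities \cite{karlin}. The main new step is Lemma~\ref{lem:tail}, which compares the two tails of the reweighted data at every distance from the current estimate. It removes the need for a formula for the M-step.

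\section{Problem Formulation}

Let $f=e^{-g}$ be a known, positive, even probability density on $\R^d$, and put
\[
p_\lambda(x)=\tfrac12f(x-\lambda)+\tfrac12f(x+\lambda).
\]
The data have density $p_\mu$ with $\mu\ne0$. As in \cite{br,qzc}, we work at the population level, with centered data and equal weights. The log-likelihood is $L(\lambda)=\int p_\mu\log p_\lambda$. The second moment matrix of $p_\lambda$ is $\mathrm{Cov}(f)+\lambda\lambda^{\top}$, so $p_\lambda$ determines $\pm\lambda$ and the only global maximizers of $L$ are $\pm\mu$.

At the current estimate $\lambda$, the E-step computes
\[
w_\lambda(x)=\frac{f(x-\lambda)}{2p_\lambda(x)},\qquad
T_\lambda(x)=2w_\lambda(x)-1=\tanh\frac{g(x+\lambda)-g(x-\lambda)}2 .
\]
Since $T_\lambda$ is odd, the reweighted density $\nu_\lambda=2w_\lambda p_\mu=(1+T_\lambda)p_\mu$ integrates to one. Given an even convex loss $\rho$, define
\begin{equation}\label{eq:Q}
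Q(b,\lambda)=\int\big[w_\lambda(x)\rho(x-b)+(1-w_\lambda(x))\rho(x+b)\big]p_\mu(x)\dd x
=\int\rho(x-b)\nu_\lambda(x)\dd x .
\end{equation}
We study the iteration
\begin{equation}\label{eq:EM}
\lambda^{t+1}=M(\lambda^t),\qquad M(\lambda)=\argmin_b Q(b,\lambda).
\end{equation}
\emph{Exact EM} is the case $\rho=g$. The case $\rho(x)=|x|^2$ is the update of \cite{br,qzc}.

In every case where we use \eqref{eq:EM}, $Q(\cdot,\lambda)$ is strictly convex and coercive, so $M$ is well defined. It is odd, because $\nu_{-\lambda}(x)=\nu_\lambda(-x)$. Also $M(\mu)=\mu$, because $\nu_\mu=f(\cdot-\mu)$ is symmetric about $\mu$. For exact EM, Jensen's inequality and differentiation under the integral give the usual relations
\begin{equation}\label{eq:ascent}
L(b)-L(\lambda)\ge Q(\lambda,\lambda)-Q(b,\lambda),\qquad
\nabla L(\lambda)=-\nabla_bQ(\lambda,\lambda).
\end{equation}
Thus the fixed points of exact EM are the stationary points of $L$, and at every other point $L(M(\lambda))>L(\lambda)$.

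\section{EM for the case of $d=1$}

In this section $g:\R\to\R$ is even and convex, and $\mu>0$. No smoothness or strict convexity is assumed. We call an even convex loss $\rho:\R\to\R$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $\int|\rho(x+c)|f(x)\dd x<\infty$ for every $c\in\R$, and
\item[(ii)] there is $s_0\ge0$ such that neither $g$ nor $\rho$ is affine on any neighborhood of $s_0$.
\end{enumerate}
Condition (i) keeps $Q$ finite. Condition (ii) always holds for $\rho=g$, since $g$ is not affine. It also holds for every strictly convex $\rho$.

For an admissible loss and $b\ne b'$, the inequality $2\rho(x-\frac{b+b'}2)\le\rho(x-b)+\rho(x-b')$ is strict on a nonempty open set of $x$. Since $\nu_\lambda>0$, the function $Q(\cdot,\lambda)$ is strictly convex, and it is coercive because $\rho$ is. Write
\[
\rho(x)=\rho(0)+\int_{[0,\infty)}(|x|-s)_+\,m(\mathrm ds)
\]
with a locally finite positive measure $m$, and let $Q'=\partial_bQ$. The bound $|\rho'(x)|\le\rho(|x|+1)-\rho(0)$ and (i) justify differentiation under the integral and Fubini's theorem, which give
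\begin{equation}\label{eq:Qprime}
Q'(b,\lambda)=-\int\rho'(x-b)\nu_\lambda(x)\dd x
=\int\Big[\int_{-\infty}^{b-s}\nu_\lambda-\int_{b+s}^\infty\nu_\lambda\Big]m(\mathrm ds).
\end{equation}

We need two lemmas. The first shows that an iterate never jumps over the ground truth.

\begin{lemma}\label{lem:mono}
For every $b$, $Q'(b,\lambda)$ is nonincreasing in $\lambda$. Consequently $M$ is nondecreasing.
\end{lemma}

\begin{proof}
For $x>0$, convexity shows that $g(x+\lambda)-g(x-\lambda)=g(\lambda+x)-g(\lambda-x)$ is nondecreasing in $\lambda$. Hence so is $T_\lambda(x)$. For $\lambda'>\lambda$, oddness of $T$ in $x$ gives
\[
Q'(b,\lambda')-Q'(b,\lambda)=-\int_0^\infty(T_{\lambda'}-T_\lambda)(x)\,\big[\rho'(x-b)-\rho'(-x-b)\big]p_\mu(x)\dd x\le0 .
\]
Finally, $M(\lambda)$ is the zero of the strictly increasing function $Q'(\cdot,\lambda)$.
\end{proof}

The second lemma shows that, at every distance $s$ from $\lambda$, the tail of $\nu_\lambda$ on the side of $\mu$ has at least as much mass as the other tail. For $s\ge0$ and $\lambda>0$, let
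\[
H(s,\lambda)=\int_{-\infty}^{\lambda-s}\nu_\lambda-\int_{\lambda+s}^\infty\nu_\lambda .
\]

\begin{lemma}\label{lem:tail}
There is a continuous function $\delta:[0,\infty)\times(0,\infty)\to[0,\infty)$, depending only on $f$, such that
\begin{equation}\label{eq:tail}
\sgn(\lambda-\mu)\,H(s,\lambda)\ \ge\ \delta(s,\lambda)\,\Big|\int_\mu^\lambda f\big((s-\lambda)_+-u\big)\dd u\Big| .
\end{equation}
If $g$ is not affine on any neighborhood of $s$, then $\delta(s,\lambda)>0$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Fix $s$ and $\lambda$, and write $w=w_\lambda$, $T=T_\lambda$ and $y=(s-\lambda)_+$. By convexity of $g$, $w$ is nondecreasing. Also $w(-x)=1-w(x)$, so $w\ge\frac12$ on $[0,\infty)$.

\emph{Step 1: folding.} Reflecting the negative half-line onto the positive one gives $H=2\int\varphi\,p_\mu$, where
\[
\varphi(x)=\begin{cases}
0,&x\le y,\\
1,&y<x\le|\lambda-s|,\\
1-w(x),&|\lambda-s|<x\le\lambda+s,\\
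1-2w(x),&x>\lambda+s .
\end{cases}
\]
The second range is empty if $s\ge\lambda$, and the third is empty if $s=0$. Put $\Phi(u)=\int\varphi(x)f(x-u)\dd x$ for $u\in\R$. This function does not depend on $\mu$, and
\begin{equation}\label{eq:fold}
H=\Phi(\mu)+\Phi(-\mu).
\end{equation}
When the true parameter equals $\lambda$, the density $\nu_\lambda$ is symmetric about $\lambda$ and $H=0$. Hence
\begin{equation}\label{eq:self}
\Phi(\lambda)+\Phi(-\lambda)=2\int\varphi\,p_\lambda=0 .
\end{equation}
Moreover, $\varphi\ge0$ to the left of $\lambda+s$ and $\varphi\le0$ to the right. Since $T$ is nondecreasing, \eqref{eq:self} gives
\begin{equation}\label{eq:slope}
\Phi(\lambda)-\Phi(-\lambda)=2\int\varphi\,T\,p_\lambda=2\int\varphi\,\big(T-T(\lambda+s)\big)p_\lambda\le0 .
\end{equation}

\emph{Step 2: a change of variable makes $\Phi$ concave.} On $(y,\infty)$, $\varphi$ is bounded and nonincreasing, with a downward jump of at least $\frac12$ at $\lambda+s$. So, almost everywhere,
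\[
\varphi(x)=\varphi(y+)\one\{x>y\}-\int\one\{x>z\}\,\pi(\mathrm dz),
\]
where $\pi$ is a finite positive measure on $(y,\infty)$ with an atom at $\lambda+s$. Let $v(u)=\int_{y-u}^\infty f$. This function is strictly increasing, takes values in $(0,1)$, and has derivative $f(y-u)$. Therefore
\begin{equation}\label{eq:concave}
\frac{\Phi'(u)}{v'(u)}=\varphi(y+)-\int e^{\,g(y-u)-g(z-u)}\,\pi(\mathrm dz).
\end{equation}
For $z>y$, convexity makes the exponent nondecreasing in $u$. Thus \eqref{eq:concave} is nonincreasing on $\R$, which means that $\Phi$ is a concave function of $v$.

Suppose that $g$ is not affine on any neighborhood of $s$. For $z=\lambda+s$ and $0<u<\lambda$ we have $y-u<s<z-u$, so $g'(z-u)>g'(y-u)$ wherever both derivatives exist. The atom of $\pi$ then makes \eqref{eq:concave} strictly decreasing on $(0,\lambda)$.

\emph{Step 3: comparison with a chord.} Let $\ell(u)=\alpha-\beta v(u)$ agree with $\Phi$ at $u=\pm\lambda$. By \eqref{eq:slope}, $\beta\ge0$. The difference $D=\Phi-\ell$ is concave in $v$ and vanishes at $\pm\lambda$. Hence $D(u)\ge0$ for $|u|\le\lambda$ and $D(u)\le0$ for $|u|\ge\lambda$. Put $V(u)=v(u)+v(-u)$. Since $y\ge0$ and $f$ is even and unimodal,
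\begin{equation}\label{eq:anderson}
V'(u)=f(y-u)-f(y+u)\ge0\qquad(u\ge0).
\end{equation}
By \eqref{eq:self}, $2\alpha=\beta V(\lambda)$. So \eqref{eq:fold} becomes
\[
H=D(\mu)+D(-\mu)+\beta\big[V(\lambda)-V(\mu)\big].
\]
All three terms are nonnegative if $\mu<\lambda$, and all three are nonpositive if $\mu>\lambda$.

Define $\delta(s,\lambda)=D(0)\ge0$. It is continuous by dominated convergence. By the end of Step 2, it is positive when $g$ is not affine on any neighborhood of $s$. For $\mu>0$ with $\mu\ne\lambda$, monotonicity of the chord slopes of a concave function gives
\[
\frac{D(\mu)}{v(\lambda)-v(\mu)}\ \ge\ \frac{D(0)}{v(\lambda)-v(0)}\ \ge\ \delta(s,\lambda).
\]
Since $v(\lambda)-v(\mu)=\int_\mu^\lambda f(y-u)\dd u$, this proves \eqref{eq:tail}.
\end{proof}

\begin{theorem}\label{thm:1d}
Let $f$ be a positive, even, log-concave density on $\R$, let $\rho$ be admissible, and let $\lambda^0,\mu>0$. Let $I$ be the closed interval with endpoints $\lambda^0$ and $\mu$. There is $\kappa\in[0,1)$ such that
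\[
0\le\frac{M(\lambda)-\mu}{\lambda-\mu}\le\kappa\qquad\text{for all }\lambda\in I\setminus\{\mu\}.
\]
Hence the iterates \eqref{eq:EM} are monotone and $|\lambda^t-\mu|\le\kappa^t|\lambda^0-\mu|$.

In particular, this holds for exact EM whenever $\int|g(x+c)|f(x)\dd x<\infty$ for all $c$. In that case $L'>0$ on $(0,\mu)$ and $L'<0$ on $(\mu,\infty)$, so the only local maximizers of $L$ are $\pm\mu$.
\end{theorem}

Since $M$ is odd, negative initializations converge to $-\mu$ in the same way.

\begin{proof}
Take $s_0$ from (ii). By Lemma~\ref{lem:tail} and compactness of $I$, there is a compact neighborhood $U$ of $s_0$ in $[0,\infty)$ with $\delta>0$ on $U\times I$. Also $m(U)>0$, by (ii). Since $Q'(\lambda,\lambda)=\int H(s,\lambda)\,m(\mathrm ds)$, integrating \eqref{eq:tail} gives
\begin{equation}\label{eq:push}
\frac{Q'(\lambda,\lambda)}{\lambda-\mu}\ \ge\ c:=m(U)\min_{s\in U,\ \eta,u\in I}\delta(s,\eta)f\big((s-\eta)_+-u\big)>0
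\qquad(\lambda\in I\setminus\{\mu\}).
\end{equation}

Next we bound the curvature of $Q$. Let $R=\max I$. For $b\in I$ we have $\nu_\lambda(b\pm s)\le2p_\mu(b\pm s)\le2f((s-2R)_+)$. By \eqref{eq:Qprime}, $Q'(\cdot,\lambda)$ is Lipschitz on $I$ with constant
\[
K=4\int f\big((s-2R)_+\big)\,m(\mathrm ds).
\]
This constant is finite. Indeed, for $s\ge2R+1$, restricting the integral to $x\in[s-2R-1,s-2R]$ shows that $f(s-2R)\le\int(|x+2R+2|-s)_+f(x)\dd x$, and the right side is $m$-integrable by (i).

Let $\lambda\in I\setminus\{\mu\}$. By \eqref{eq:push}, the step from $\lambda$ to $M(\lambda)$ is in the direction of $\mu$. By Lemma~\ref{lem:mono} and $M(\mu)=\mu$, it does not pass $\mu$. So $M(\lambda)\in I$, and
\[
c\,|\lambda-\mu|\le|Q'(\lambda,\lambda)-Q'(M(\lambda),\lambda)|\le K\,|\lambda-M(\lambda)| .
\]
This proves the contraction with $\kappa=1-c/K$. The statement about $L$ follows from \eqref{eq:ascent} and \eqref{eq:push}, since $\lambda^0>0$ is arbitrary and $L$ is even.
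\end{proof}

For the model of \cite{br}, the contraction factor has a simple form.

\begin{theorem}\label{thm:lap}
Let $f(x)=\frac12e^{-|x|}$ and $\lambda^0,\mu>0$. Exact EM satisfies
\[
|\lambda^{t+1}-\mu|\le\big(1-\tanh\min\{\lambda^t,\mu\}\big)|\lambda^t-\mu|\le\big(1-\tanh\min\{\lambda^0,\mu\}\big)|\lambda^t-\mu| .
\]
The limiting factor $1-\tanh\mu$ cannot be improved.
\end{theorem}

\begin{proof}
For $x\ge0$ we have $T_\lambda(x)=\tanh\min\{x,\lambda\}$ and $2p_\mu(x)=e^{-\max\{x,\mu\}}\cosh\min\{x,\mu\}$. For $b>0$, \eqref{eq:Qprime} reads
\begin{equation}\label{eq:median}
Q'(b,\lambda)=2\int_0^bp_\mu-2\int_b^\infty T_\lambda\,p_\mu .
\end{equation}
Let $b=M(\lambda)$. By Theorem~\ref{thm:1d}, $b$ lies between $\lambda$ and $\mu$.

\noindent Case 1) $\lambda<\mu$. The equation $Q'(b,\lambda)=0$ is $e^{-\mu}\sinh b=(1-e^{-\mu}\sinh b)\tanh\lambda$, that is,
\[
\sinh b=e^{\mu-\lambda}\sinh\lambda .
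\]
The mean value theorem for $\log\sinh$ gives $\mu-\lambda=(b-\lambda)\coth\xi$ for some $\xi\in(\lambda,b)$. Hence
\[
\frac{\mu-b}{\mu-\lambda}=1-\tanh\xi\le1-\tanh\lambda ,
\]
and this ratio tends to $1-\tanh\mu$ as $\lambda\uparrow\mu$.

\noindent Case 2) $\lambda>\mu$. The equation is $1-e^{-b}\cosh\mu=\cosh\mu\int_b^\infty T_\lambda(x)e^{-x}\dd x$. Integrating by parts and using $e^{-b}(1+\tanh b)=\sech b$, we get
\[
\int_\mu^b\sech x\,\tanh x\dd x=\sech\mu-\sech b=\int_b^\lambda\sech x\,(1-\tanh x)\dd x .
\]
The left side is at least $(b-\mu)\sech b\,\tanh\mu$. The right side is at most $(\lambda-b)\sech b\,(1-\tanh\mu)$. Rearranging gives $b-\mu\le(1-\tanh\mu)(\lambda-\mu)$.

The second inequality of the theorem holds because the iterates move monotonically toward $\mu$.
\end{proof}

\noindent\textbf{Remark:} The weighted-mean update is $2\int_0^\infty xT_\lambda p_\mu\dd x$. Its derivative at $\lambda=\mu$ is exactly $(1+\mu)(1-\tanh\mu)=1-\mu^2+O(\mu^3)$, as computed in \cite{br}. So the gap between $\mu^{-2}$ and $\mu^{-1}$ iterations is a difference between the two algorithms, and not only between their bounds.

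\section{EM for the case of $d\ge2$}

We now study exact EM for $g(x)=\gamma(|x|)$, where $|\cdot|$ is the Euclidean norm. We assume that $\gamma$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, and that
\begin{equation}\label{eq:class}
\gamma'(r)\ \text{is positive and nondecreasing},\qquad \chi(r):=\gamma'(r)/r\ \text{is nonincreasing}.
\end{equation}
The first condition gives log-concavity. The second is the super-Gaussian condition familiar from variational inference \cite{palmer}. The Laplacian has $\gamma'$ constant and the Gaussian has $\chi$ constant. Up to additive constants, other examples are $\gamma(r)=r^\alpha$ with $1\le\alpha\le2$, the logistic profile $2\log\cosh(r/2)$, the hyperbolic profile $\sqrt{1+r^2}$, and Huber's function. EM commutes with invertible linear maps, so the results transfer to the corresponding elliptical densities with known scatter matrix.

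We first record the regularity of the EM map.

\begin{lemma}\label{lem:reg}
Under \eqref{eq:class}, $M$ is well defined and continuously differentiable. At a fixed point $\lambda$, its Jacobian is $A_\lambda^{-1}B_\lambda$, where $A_\lambda$ is symmetric positive definite and
\[
A_\lambda=-\int\nabla g(x-\lambda)\nabla\nu_\lambda(x)^{\top}\dd x,\qquad
B_\lambda=\int w_\lambda(1-w_\lambda)\,hh^{\top}p_\mu\dd x,
\]
with $h(x)=\nabla g(x-\lambda)+\nabla g(x+\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:class}, $\gamma'$ is locally Lipschitz on $(0,\infty)$, with $0\le\gamma''\le\chi$ almost everywhere and $\gamma'(r)\le C(1+r)$. Thus $\nabla g(z)=\chi(|z|)z$ grows at most linearly, and almost everywhere
\[
\chi(|z|)\big(I_d-zz^{\top}/|z|^2\big)\preceq\nabla^2g(z)\preceq\chi(|z|)I_d .
\]
Since $d\ge2$, this Hessian is locally integrable and is the weak derivative of $\nabla g$.

We have $\nabla_bQ(b,\lambda)=-\int\nabla g(z)\nu_\lambda(z+b)\dd z$. The function $\nu_\lambda(x)$ is locally Lipschitz in $(x,\lambda)$, and it is continuously differentiable where $x\notin\{\pm\lambda,\pm\mu\}$. Its gradient is $O((1+|x|)p_\mu(x))$, locally uniformly in $\lambda$, and $p_\mu$ decays at least exponentially. By dominated convergence, $\nabla_bQ$ is continuously differentiable. Integration by parts gives
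\[
\nabla_b^2Q=-\int\nabla g(x-b)\nabla\nu_\lambda(x)^{\top}\dd x=\int\nabla^2g(x-b)\nu_\lambda(x)\dd x\succ0 .
\]
So the coercive function $Q(\cdot,\lambda)$ has a unique minimizer, and the implicit function theorem applies. Finally, $\nabla_\lambda w_\lambda=w_\lambda(1-w_\lambda)h$. Hence the $\lambda$-derivative of $\nabla_bQ$, evaluated at $b=\lambda$, is $-2\int w_\lambda(1-w_\lambda)\nabla g(x-\lambda)h^{\top}p_\mu$. Averaging over $x\mapsto-x$ turns this into $-B_\lambda$.
\end{proof}

The next lemma shows that each step turns the estimate toward $\mu$, and never past it.

\begin{lemma}\label{lem:cone}
Assume \eqref{eq:class} and $\langle\lambda,\mu\rangle>0$.
\begin{enumerate}
\item[(a)] If $\lambda$ is not parallel to $\mu$, then $M(\lambda)=\alpha\lambda+\beta\mu$ with $\alpha,\beta>0$. Moreover, $L$ has a positive derivative at $\lambda$ along the rotation of $\lambda$ toward $\mu$.
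\item[(b)] If $\lambda=a\mu$, then $M(\lambda)$ is a positive multiple of $\mu$, and $\sgn\langle\nabla L(\lambda),\mu\rangle=\sgn(1-a)$.
\end{enumerate}
In particular, $\mu$ is the only fixed point with $\langle\lambda,\mu\rangle>0$.
\end{lemma}

\begin{proof}
Every orthogonal map that fixes $\lambda$ and $\mu$ preserves $Q(\cdot,\lambda)$, and so fixes its minimizer. Hence $M(\lambda)\in\mathrm{span}\{\lambda,\mu\}$. Since $T_\lambda(x)$ has the sign of $\langle x,\lambda\rangle$,
\begin{equation}\label{eq:origin}
\langle\nabla_bQ(0,\lambda),\lambda\rangle=-\int\chi(|x|)\langle x,\lambda\rangle T_\lambda(x)p_\mu(x)\dd x<0 .
\end{equation}
So the minimizer of $Q(\cdot,\lambda)$ on the line $\R\lambda$ is a positive multiple of $\lambda$.

(a) We use two orthonormal coordinate systems in which $e_1,e_2$ span the plane of $\lambda$ and $\mu$. Write $\partial_i$ for $\partial/\partial b_i$, and $\bar x$ for $x$ with its second coordinate negated. In either system, let $b_0$ minimize $Q(\cdot,\lambda)$ on $\R e_1$. If $\partial_2Q(b_0,\lambda)<0$, then convexity gives
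\begin{equation}\label{eq:side}
0>Q(M(\lambda),\lambda)-Q(b_0,\lambda)\ge\partial_2Q(b_0,\lambda)\,M_2(\lambda),\qquad\text{so }M_2(\lambda)>0 .
\end{equation}

First choose coordinates with $\mu=|\mu|e_1$ and $\lambda_2>0$. For every real $a$,
\[
-\partial_2Q(ae_1,\lambda)=\int_{x_2>0}x_2\,\chi(|x-ae_1|)\big[T_\lambda(x)-T_\lambda(\bar x)\big]p_\mu(x)\dd x>0,
\]
because $|x-\lambda|<|\bar x-\lambda|$ and $|x+\lambda|>|\bar x+\lambda|$ when $x_2>0$. By \eqref{eq:side}, $\alpha>0$.

Next choose coordinates with $\lambda=|\lambda|e_1$ and $\mu_1,\mu_2>0$. Write $f(x)=\phi(|x|^2)$. The function $-\phi'(r^2)=\frac12\chi(r)e^{-\gamma(r)}$ is strictly decreasing, so $\phi$ is strictly convex. With $S=|x|^2+|\mu|^2$,
\[
2p_\mu(x)=\phi\big(S-2\langle x,\mu\rangle\big)+\phi\big(S+2\langle x,\mu\rangle\big).
\]
For fixed $|x|$, this is strictly increasing in $|\langle x,\mu\rangle|$. Hence $p_\mu(x)>p_\mu(\bar x)$ when $x_1,x_2>0$. Now $T_\lambda$ is odd in $x_1$ and even in $x_2$, and $p_\mu$ is unchanged when both coordinates are negated. Summing over the four sign choices of $(x_1,x_2)$ gives
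\begin{align*}
-\partial_2Q(ae_1,\lambda)=\int_{x_1,x_2>0}&x_2\big[p_\mu(x)-p_\mu(\bar x)\big]\\
&\times\big[(1+T_\lambda(x))\chi(|x-ae_1|)-(1-T_\lambda(x))\chi(|x+ae_1|)\big]\dd x .
\end{align*}
For $a>0$ the last bracket is positive, because $0<T_\lambda(x)<1$ and $\chi$ is positive and nonincreasing. So $\partial_2Q(ae_1,\lambda)<0$ for all $a>0$. By \eqref{eq:origin} this includes $b_0$, and \eqref{eq:side} gives $\beta>0$. Taking $a=|\lambda|$ and using \eqref{eq:ascent} proves the claim about rotation.

(b) The first claim follows from \eqref{eq:origin}. For the second, take $\mu=|\mu|e_1$ and fix $x_\perp=(x_2,\dots,x_d)$. After normalization, $f(\cdot,x_\perp)$ is a positive even log-concave density on $\R$. Its negative logarithm grows at most quadratically, so Theorem~\ref{thm:1d} applies to it. Its E-step weight at the parameter $a|\mu|$ is $w_\lambda(\cdot,x_\perp)$. Thus $\partial_1Q(\lambda,\lambda)$ is an integral over $x_\perp$, with positive weights, of univariate quantities $Q'(a|\mu|,a|\mu|)$. Each of these has the sign of $a-1$, by \eqref{eq:push} and self-consistency.
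\end{proof}

It remains to understand the fixed points $0$ and $\mu$.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:class}.
\begin{enumerate}
\item[(a)] There is $\theta>1$ such that $\langle M(\lambda),\mu\rangle=\theta\langle\lambda,\mu\rangle+o(|\lambda|)$ as $\lambda\to0$.
\item[(b)] The Jacobian of $M$ at $\mu$ is symmetric, with eigenvalues in $[0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\mu=|\mu|e_1$, let $Z\sim f$, and write $g_1=\partial g/\partial x_1$. The matrices $A_0$ and $B_0$ commute with the sign changes of coordinates $2,\dots,d$, so they are diagonal. The expansion therefore holds with $\theta=(B_0)_{11}/(A_0)_{11}$. Since $w_0=\frac12$ and $\nu_0=p_\mu$,
\[
(A_0)_{11}=\E\big[g_1(Z+\mu)g_1(Z)\big],\qquad(B_0)_{11}=\E\big[g_1(Z+\mu)^2\big].
\]
Consequently
\[
2(B_0-A_0)_{11}=\E\big[(g_1(Z+\mu)-g_1(Z))^2\big]+\Big(\E\big[g_1(Z+\mu)^2\big]-\E\big[g_1(Z)^2\big]\Big).
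\]
The first term is positive, since $g_1(Z+\mu)>0>g_1(Z)$ when $-|\mu|<Z_1<0$. For the second, condition on $Z_2,\dots,Z_d$. By convexity, $g_1^2$ is a nondecreasing function of $|x_1|$. By \eqref{eq:anderson}, $|Z_1+|\mu||$ is stochastically at least as large as $|Z_1|$. So the second term is nonnegative, and $\theta>1$.

(b) This is the missing-information calculation of \cite{dlr}. Since $\nu_\mu=f(\cdot-\mu)$, we have $A_\mu=\int\nabla g\nabla g^{\top}f=\iota I_d$ for some $\iota>0$. Put $w=w_\mu$ and $a_\pm=\nabla g(x\pm\mu)$. The score $\nabla_\lambda\log p_\lambda$ at $\lambda=\mu$ is $\psi=wa_--(1-w)a_+$, and
\[
wa_-a_-^{\top}+(1-w)a_+a_+^{\top}=\psi\psi^{\top}+w(1-w)hh^{\top}.
\]
Integrating against $p_\mu$ gives $\iota I_d=\int\psi\psi^{\top}p_\mu+B_\mu$. Suppose that $\langle e,\psi\rangle=0$ almost everywhere. Differentiating the second moment matrix of $p_\lambda$ in the direction $e$ gives $e\mu^{\top}+\mu e^{\top}=0$, so $e=0$. Hence $0\preceq B_\mu\prec\iota I_d$.
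\end{proof}

\begin{theorem}\label{thm:d}
Let $d\ge2$, let $f(x)=e^{-\gamma(|x|)}$ satisfy \eqref{eq:class}, and let $\mu\ne0$. There is $\kappa<1$, depending only on $f$ and $\mu$, with the following property. For every $\lambda^0$ with $\langle\lambda^0,\mu\rangle\ne0$, there is $C<\infty$ such that exact EM satisfies
\[
\big|\lambda^t-\sgn\langle\lambda^0,\mu\rangle\,\mu\big|\le C\kappa^t\qquad\text{for all }t\ge0 .
\]
Moreover, the only local maximizers of $L$ are $\pm\mu$.
\end{theorem}

Thus exact EM succeeds almost surely from any random initialization that has a density, with no separation condition. The excluded hyperplane $\mu^\perp$ is invariant by reflection symmetry, so the condition on $\lambda^0$ is also necessary.

\begin{proof}
We may assume $\langle\lambda^0,\mu\rangle>0$. By Lemma~\ref{lem:cone}, all iterates are nonzero and lie in the closed cone $\mathcal C=\{\alpha\lambda^0+\beta\mu:\alpha,\beta\ge0\}$. On this cone, $\langle\lambda,\mu\rangle\ge c|\lambda|$ for some $c>0$.

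Since $p_\lambda\le f(0)$ and $p_\lambda\to0$ pointwise as $|\lambda|\to\infty$, Fatou's lemma gives $L(\lambda)\to-\infty$. By \eqref{eq:ascent}, $L(\lambda^t)$ is nondecreasing, so the iterates are bounded. By continuity of $L$ and $M$, every limit point $\lambda$ satisfies $L(M(\lambda))=L(\lambda)=\lim_tL(\lambda^t)$. It is therefore a fixed point in $\mathcal C$, and so it is $0$ or $\mu$. As $L(0)<L(\mu)$, only one of the two can occur, and the sequence converges.

If the limit were $0$, then Lemma~\ref{lem:local}(a) and the bound $\langle\lambda^t,\mu\rangle\ge c|\lambda^t|$ would give $\langle\lambda^{t+1},\mu\rangle>\langle\lambda^t,\mu\rangle>0$ for all large $t$. This is a contradiction, so $\lambda^t\to\mu$. By Lemma~\ref{lem:local}(b), we can choose $\kappa<1$ larger than the norm of the Jacobian at $\mu$. Then $|M(\lambda)-\mu|\le\kappa|\lambda-\mu|$ near $\mu$, which proves the rate.

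Finally, by Lemma~\ref{lem:cone}, any stationary point of $L$ other than $\pm\mu$ lies in $\mu^\perp$. If it is nonzero, rotating it toward $\mu$ strictly increases $L$, by Lemma~\ref{lem:cone}(a). If it is zero, moving along the segment to $\mu$ strictly increases $L$, by Lemma~\ref{lem:cone}(b). So it is not a local maximizer.
\end{proof}

\section{EM outside these classes}

Theorem~\ref{thm:1d} might suggest that symmetry and log-concavity suffice in every dimension. This is false already for independent Laplacian coordinates, where the M-step is a coordinatewise weighted median.

\begin{proposition}\label{prop:prod}
Let $d\ge2$, $f(x)=2^{-d}e^{-\sum_i|x_i|}$ and $\mu=\varepsilon(1,\dots,1)$. Fix $0<a<1<a'$. For all small $\varepsilon>0$ and every $\sigma\in\{-1,1\}^d$, exact EM maps the box
\[
\mathcal B_\sigma=\{\lambda:\ a\varepsilon\le\sigma_i\lambda_i\le a'\varepsilon\ \text{ for all }i\}
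\]
into its interior, and the box contains a local maximizer of $L$. Hence $L$ has at least $2^d-2$ local maximizers that are not global.
\end{proposition}

\begin{proof}
The function $Q(b,\lambda)$ is a sum of strictly convex functions of the single coordinates $b_i$. Fix $\lambda\in\mathcal B_\sigma$ and $i$. After reflecting coordinates, we may assume that all $\lambda_j>0$ and $\mu_j=\pm\varepsilon$. As in \eqref{eq:median}, for $b_i>0$,
\[
\partial_iQ(b,\lambda)=\mathbb P(|X_i|<b_i)-\E\big[T_\lambda(X)\sgn(X_i)\one\{|X_i|>b_i\}\big],\qquad X\sim p_\mu .
\]
The integrands are even, so we may take $X=\mu+Z$ with $Z\sim f$. Then the coordinates of $X$ are independent. Put $\tau_j=\sgn(X_j)\min\{|X_j|,\lambda_j\}$, so that $|\tau_j|\le a'\varepsilon$ and
\[
T_\lambda(X)=\tanh\sum_j\tau_j=\tanh\tau_i+\sum_{j\ne i}\tau_j+O(\varepsilon^3).
\]
Here and below the constants depend only on $d$, $a$ and $a'$. The densities of $X_j$ and $Z_j$ differ by at most $\varepsilon$ in $L^1$, so $|\E\,\omega(X_j)|\le\varepsilon\sup|\omega|$ for every bounded odd $\omega$. Thus $\E\tau_j=O(\varepsilon^2)$ and $\E[\sgn(X_i)\one\{|X_i|>b_i\}]=O(\varepsilon)$. By independence,
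\[
\partial_iQ(b,\lambda)=J(b_i,\lambda_i)+O(\varepsilon^3),
\]
where $J$ is the univariate function \eqref{eq:median} with true parameter $\varepsilon$. Direct integration gives $J(u,u)=(e^{u-\varepsilon}-1)\tanh u$ for $0<u\le\varepsilon$, and $J(u,u)=1-\cosh\varepsilon/\cosh u$ for $u\ge\varepsilon$. By Lemma~\ref{lem:mono},
\begin{align*}
J(a\varepsilon,\lambda_i)&\le J(a\varepsilon,a\varepsilon)=-a(1-a)\varepsilon^2+O(\varepsilon^3),\\
J(a'\varepsilon,\lambda_i)&\ge J(a'\varepsilon,a'\varepsilon)=\tfrac12(a'^2-1)\varepsilon^2+O(\varepsilon^3).
\end{align*}
So $a\varepsilon<M_i(\lambda)<a'\varepsilon$ for small $\varepsilon$, which proves the first claim.

By \eqref{eq:ascent}, a maximizer of $L$ on the invariant compact set $\mathcal B_\sigma$ is a fixed point. It therefore lies in the interior and is a local maximizer. Only two of the boxes contain a global maximizer.
\end{proof}

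For example, let $\lambda^0\sim N(0,\varepsilon^2I_d)$. Since $a$ and $a'$ are arbitrary, the probability that exact EM converges to $\pm\mu$ is at most $2^{1-d}+o(1)$ as $\varepsilon\to0$.

In one dimension, log-concavity cannot be weakened to unimodality.

\begin{proposition}\label{prop:uni}
Let $f$ be the density of $\frac12N(0,1)+\frac12N(0,\varepsilon^2)$ on $\R$, and let $\mu=\frac12$. For all small $\varepsilon>0$, $L$ has a local maximizer in $(-\frac14,\frac14)$.
\end{proposition}

\begin{proof}
Write $p_\lambda=\frac12(P_\lambda+R_\lambda)$, where $P_\lambda$ and $R_\lambda$ are the symmetric Gaussian mixtures with component variances $1$ and $\varepsilon^2$. We have $\log(P_\lambda/P_0)=\log\cosh(\lambda x)-\lambda^2/2\le\lambda^2(x^2-1)/2$ and $\int x^2p_\mu=\frac34+\frac{\varepsilon^2}2$. Using $p_0\ge P_0/2$ and $\log(1+u)\le\sqrt u$, we get
\[
L(\tfrac14)-L(0)\le\frac1{32}\Big(\frac{\varepsilon^2}2-\frac14\Big)+\frac12\int(P_\mu+R_\mu)\sqrt{R_{1/4}/P_{1/4}} .
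\]
Here $P_{1/4}^{-1/2}\le Ce^{x^2/4}$. The part of the integral containing $P_\mu$ is therefore $O(\int\sqrt{R_{1/4}})=O(\sqrt\varepsilon)$. The part containing $R_\mu$ is $O(\varepsilon^{-1/2}e^{-c/\varepsilon^2})$ for some $c>0$, by Gaussian integration, because the centers $\pm\frac12$ and $\pm\frac14$ are distinct. Thus $L(\pm\frac14)<L(0)$ for small $\varepsilon$, and the maximum of the continuous function $L$ on $[-\frac14,\frac14]$ is attained in the interior.
\end{proof}

\section{Conclusion}

We proved that population EM, with its exact M-step, converges globally and geometrically for equally weighted mixtures of two symmetric log-concave densities on the line, and for spherical densities between the Laplacian and the Gaussian in every dimension. The likelihood has no spurious local maxima in these models. For weakly separated Laplacian components, the iteration count is of the order of the square root of that of the weighted-mean update. Two counterexamples show that the hypotheses cannot simply be dropped. Our results do not cover finite samples. For $d\ge2$ they also leave open the spherical log-concave densities that violate \eqref{eq:class}, such as $e^{-|x|^\alpha}$ with $\alpha>2$, for which Least Squares EM is known to converge \cite{qzc}.

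\end{document}
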